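\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{corollary}[Th]{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the approximability of uncapacitated lot-sizing problems\\ with a fixed number of plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manufacturer may plan many items over a long horizon while operating only a few plants. Cunha, Kramer and Melo proved that multi-item uncapacitated lot-sizing with fixed transfer costs is NP-hard with two plants. We determine how its approximability grows with the number $NP$ of plants. Let $n$ be the number of item--plant--period triples. For every fixed $NP\ge2$, approximation within some constant times $\log^{\lceil NP/2\rceil}n$ is NP-hard, and a deterministic polynomial-time algorithm achieves ratio $O(\log^{2NP}n)$. For two plants we achieve ratio $O(\log n)$, which is optimal up to a constant factor unless $\mathrm{P}=\mathrm{NP}$. Finally, the two-plant problem is NP-hard even with a single item and no production setup costs.
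\end{abstract}

\section{Introduction}

Plants that exchange goods can share production runs, and items that travel together can share the fixed cost of a shipment. The multi-item uncapacitated multi-plant lot-sizing problem with fixed transfer costs (MIUMPLS) models both savings. Cunha, Kramer and Melo~\cite{CKM} proved it NP-hard with one item and one period, and also with two plants and arbitrarily many items. Their second result leaves open how close to the optimum one can get when there are few plants. This question is the subject of the present paper.

With one plant, the problem is polynomially solvable~\cite{WW}. The joint-replenishment and one-warehouse multi-retailer problems are NP-hard~\cite{AJR}. They admit constant-factor approximations when retailer ordering costs are stationary~\cite{LRSS}, whereas time-varying ordering costs can encode set cover, an observation usually attributed to Chan et al.~\cite{Chan}. In network design, polylogarithmic ratios are known for directed Steiner forest in planar digraphs~\cite{CJ} and for group Steiner tree in graphs of bounded treewidth~\cite{CDLV}. These results do not cover MIUMPLS, in which each item has its own unit costs on the shared arcs.

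Other works treat a single item at several locations. Herer and Tzur~\cite{HT} solve a two-location transshipment model with more restricted costs in polynomial time. Ahmed et al.~\cite{AHLN} do the same for uncapacitated concave-cost flow in a grid with a fixed number of rows, sources in one row, and only forward and downward arcs. The preprint~\cite{HAN} reports that concave-cost flow in a grid is NP-hard when upward arcs are present.

Our main contribution is that, unless $\mathrm{P}=\mathrm{NP}$, the best approximation ratio for a fixed number $NP\ge 2$ of plants is $(\log n)^{\Theta(NP)}$. The bounds are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Plants & NP-hard ratio & Achievable ratio\\ \hline
$NP=2$ & $\Omega(\log n)$ & $O(\log n)$ (Theorem~\ref{th:two})\\
fixed $NP\ge3$ & $\Omega(\log^{\lceil NP/2\rceil}n)$ (Theorem~\ref{th:hard}) & $O(\log^{2NP}n)$ (Theorem~\ref{th:alg})\\ \hline
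\end{tabular}
\end{center}
The two-plant lower bound is the standard set cover argument mentioned above. To our knowledge, the other three bounds are new. As a complement, we reduce the number of items in the two-plant theorem of~\cite{CKM} to one. That two-way transfers cause hardness is already indicated by~\cite{HAN}; our reduction establishes it with two plants and linear production and holding costs.

Section~\ref{sec:def} states the problem and Section~\ref{sec:hard} proves the lower bound. Sections~\ref{sec:alg} and~\ref{sec:two} give the algorithms for a fixed number of plants and for two plants. Section~\ref{sec:one} treats the single-item case, and Section~\ref{sec:end} discusses what remains open.

\section{Multi-plant lot-sizing with fixed transfer costs}\label{sec:def}

We use the model and notation of~\cite{CKM}. There are $NI$ items $i$, $NP$ plants $p,l$ and $NT$ periods $t$, and we put $n=NI\cdot NP\cdot NT$. The data are demands $d^{ip}_t$, setup costs $f^{ip}_t$, unit production costs $c^{ip}_t$, unit holding costs $h^{ip}_t$, unit transfer costs $r^{ipl}_t$, and fixed transfer costs $F^{pl}_t$ shared by all items. All are nonnegative integers encoded in binary. With production $x$, stock $s$, transfers $w$ and a sufficiently large $M$, the problem is
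\begin{align*}
\min\ &\sum_{i,p,t}\Big(c^{ip}_tx^{ip}_t+f^{ip}_ty^{ip}_t+h^{ip}_ts^{ip}_t+\sum_{l\ne p}r^{ipl}_tw^{ipl}_t\Big)+\sum_{p,t}\sum_{l\ne p}F^{pl}_tY^{pl}_t\\
&s^{ip}_{t-1}+x^{ip}_t+\sum_{l\ne p}w^{ilp}_t=s^{ip}_t+d^{ip}_t+\sum_{l\ne p}w^{ipl}_t\qquad\text{for all }i,p,t,\\
&x^{ip}_t\le My^{ip}_t,\qquad w^{ipl}_t\le MY^{pl}_t\qquad\text{for all }i,p,t\text{ and }l\ne p,\\
&s^{ip}_0=0,\qquad x,s,w\ge0,\qquad y,Y\text{ binary}.
\end{align*}

A setup or transfer is \emph{open} if its binary variable equals one. A \emph{route} consists of a production followed by storage and transfer operations, and its length is the sum of their unit costs. As there are no capacities, once $y$ and $Y$ are fixed it is optimal to serve each demand along a shortest open route. We may assume that this route makes at most $NP-1$ transfers in each period.

Hidden constants and the degrees of polynomial running times may depend on $NP$.

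\section{NP-hardness of approximation for a fixed number of plants}\label{sec:hard}

This section shows that every two additional plants multiply the hardness factor by a logarithm. The reduction is from the hitting set problem.

An instance of hitting set consists of a set $U$, with $|U|\ge2$, and nonempty subsets $E_0,\dots,E_{\sigma-1}$ of $U$. Its optimum $\tau$ is the least size of a set that meets all of them. Put $N=|U|+\sigma$. This is set cover with sets and elements interchanged, so the following holds by Raz and Safra~\cite{RS}; see also~\cite{DS}.
\begin{quote}
There is a constant $\gamma>0$ such that, given an instance and an integer $K$, it is NP-hard to distinguish $\tau\le K$ from $\tau>\gamma K\ln N$.
\end{quote}

\begin{Th}\label{th:hard}
For every fixed $NP\ge2$ there is $\varepsilon>0$ such that approximating MIUMPLS with $NP$ plants within $\varepsilon(\ln n)^{\lceil NP/2\rceil}$ is NP-hard. This holds even if all setup costs are zero, all fixed transfer costs are $0$ or $1$, and each item has one unit of total demand.
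\end{Th}

The proof raises $\tau$ to a power, in the spirit of derandomized graph products~\cite{AFWZ}. Pairwise independent sampling~\cite{CG} keeps the number of items polynomial.

\begin{proof}
Let $D=\lceil NP/2\rceil$, and choose a prime $m$ with $4\sigma|U|^D<m\le8\sigma|U|^D$.

\emph{Step 1: a product problem.} Let $\mathcal H$ be the family of maps
\[
\varphi(j)=E_{((\alpha j+\alpha')\bmod m)\bmod\sigma}\qquad(j\in\mathbb Z_m),
\]
indexed by $(\alpha,\alpha')\in\mathbb Z_m^2$. For a uniformly chosen index, the values $\varphi(j)$ are pairwise independent. Each equals any given set of the instance with probability at least $\lfloor m/\sigma\rfloor/m\ge1/(2\sigma)$.

Let $X_0$ be a singleton and $X_k=\mathbb Z_m\times U\times X_{k-1}$. For $R\subseteq X_k$, write $R_{j,v}=\{\xi:(j,v,\xi)\in R\}$. A subset of $X_0$ \emph{passes} the empty sequence if it is nonempty. A set $R\subseteq X_k$ passes $(\varphi_k,\dots,\varphi_1)\in\mathcal H^k$ if
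\[
\text{for every $j\in\mathbb Z_m$ there is $v\in\varphi_k(j)$ such that $R_{j,v}$ passes $(\varphi_{k-1},\dots,\varphi_1)$.}
\]
A \emph{test} is a tuple $(E,\varphi_{D-1},\dots,\varphi_1)$, where $E$ is a set of the instance. A set $R\subseteq U\times X_{D-1}$ satisfies the test if, for some $v\in E$, the section $R_v=\{\xi:(v,\xi)\in R\}$ passes $(\varphi_{D-1},\dots,\varphi_1)$. Let $\mu$ be the least size of a set that satisfies all tests. We claim that
\begin{equation}\label{eq:power}
2^{1-D}m^{D-1}\tau^D\le\mu\le m^{D-1}\tau^D.
\end{equation}
For the upper bound, fix a minimum hitting set and take all tuples whose $U$-coordinates lie in it.

For the lower bound, define $\delta_0=0$ and $\delta_k=4\sigma/m+|U|\delta_{k-1}$. We show by induction that a set $R\subseteq X_k$ with $|R|<(m\tau/2)^k$ passes a uniformly random sequence with probability at most $\delta_k$. For $k=0$ such a set is empty.

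For $k\ge1$, call $(j,v)$ \emph{heavy} if $|R_{j,v}|\ge(m\tau/2)^{k-1}$. There are fewer than $m\tau/2$ heavy pairs, so more than $m/2$ indices $j$ occur in fewer than $\tau$ heavy pairs. For each such $j$, fix a set $E(j)$ of the instance that contains no $v$ with $(j,v)$ heavy. The number of these $j$ with $\varphi_k(j)=E(j)$ has mean at least $m/(4\sigma)$, and its variance is at most its mean. By Chebyshev's inequality it is zero with probability at most $4\sigma/m$.

Now condition on any $\varphi_k$ for which this number is positive, and fix $j$ with $\varphi_k(j)=E(j)$. For $R$ to pass, one of the sets $R_{j,v}$ with $v\in E(j)$ must pass. None of these pairs is heavy, so this has probability at most $|U|\delta_{k-1}$. The induction is complete.

Suppose that $R\subseteq U\times X_{D-1}$ has $|R|<\tau(m\tau/2)^{D-1}$. Fewer than $\tau$ elements $v$ have $|R_v|\ge(m\tau/2)^{D-1}$, so some set $E$ of the instance avoids them all. A random test with this $E$ is satisfied with probability at most $|U|\delta_{D-1}\le4\sigma|U|^D/m<1$. Hence some test is violated, which proves~\eqref{eq:power}.

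\emph{Step 2: the lot-sizing instance.} Create one item for each test, and plants $0,1,\dots,2D-1$. Each item has one unit of demand at plant $1$ in the last period. Setup costs are zero. A transfer is \emph{paid} if its fixed cost is $1$; all other transfers have fixed cost $0$. An operation is \emph{allowed} for an item if its unit cost is $0$. Every operation not declared allowed has unit cost $\Omega$, an integer larger than the number of paid transfers.

For plants $a,b\notin\{2,\dots,2k+1\}$, we define a sequence of consecutive periods $G_k(a,b)$, called a gadget. The gadget $G_0(a,b)$ is one period with a paid transfer from $a$ to $b$, called its \emph{entrance}. For $k\ge1$, let $u_0,\dots,u_m$ alternate between plants $2k$ and $2k+1$. Then $G_k(a,b)$ consists of the following parts, in order.
\begin{enumerate}
\item One period with an unpaid transfer from $a$ to $u_0$, the entrance.
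\item Stages $j=0,\dots,m-1$. Stage $j$ is a concatenation of copies of $G_{k-1}(u_j,u_{j+1})$, one for each $v\in U$. The entrance of copy $(j,v)$ is allowed for an item exactly when $v\in\varphi_k(j)$, where $\varphi_k$ comes from the item's test.
\item One period with an unpaid transfer from $u_m$ to $b$, allowed for all items.
\end{enumerate}
Storage at $u_j$ and $u_{j+1}$ is allowed between consecutive periods of stage $j$. It is also allowed at $u_j$ into the first period of stage $j$, and at $u_{j+1}$ out of its last period.

The paid transfers of $G_k(a,b)$ are indexed by $X_k$. Suppose that those in $R\subseteq X_k$ are open, along with all unpaid transfers. A unit that has entered the gadget and uses only allowed operations must begin stage $j$ at $u_j$ and end it at $u_{j+1}$. It can do so exactly when it can cross one of the copies in that stage. By induction on $k$, an item can therefore cross the gadget from $a$ to $b$ exactly when the entrance is allowed and $R$ passes $(\varphi_k,\dots,\varphi_1)$.

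The horizon is a concatenation of copies of $G_{D-1}(0,1)$, one for each $v\in U$. The entrance of copy $v$ is allowed for an item exactly when $v$ lies in the set $E$ of its test. Production at plant $0$ and storage at plant $1$ are always allowed. An item thus has a route of length zero exactly when the open paid transfers satisfy its test. Otherwise it costs at least $\Omega$. Hence the optimum equals $\mu$.

If $D\ge2$, the entrances leaving plant $0$ are unpaid. Replace each by production at its destination in the same period, allowed for the same items, and delete plant $0$. We then have two plants if $D=1$ and $2D-1\le NP$ plants otherwise. Add an unused plant if necessary.

\emph{Step 3: the gap.} There are $\sigma m^{2(D-1)}$ items and $O((m|U|)^D)$ periods. So the reduction is polynomial and $\ln n=O(\ln N)$. By~\eqref{eq:power}, the optimum is at most $m^{D-1}K^D$ if $\tau\le K$. It exceeds $2^{1-D}(\gamma\ln N)^Dm^{D-1}K^D$ if $\tau>\gamma K\ln N$. The theorem follows.
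\end{proof}

\section{A polylogarithmic approximation for a fixed number of plants}\label{sec:alg}

This section shows that the exponent in Theorem~\ref{th:hard} has the right order of growth.

\begin{Th}\label{th:alg}
For every fixed $NP\ge2$, MIUMPLS with $NP$ plants has a deterministic polynomial-time $O(\log^{2NP}n)$-approximation algorithm.
\end{Th}

We round a flow relaxation by induction on the width of a layered network. The width reduction resembles shortest path decompositions~\cite{AFGN}. Splitting paths at a common node and grouping them by flow value comes from junction-tree methods~\cite{CHKS,CJ}.

\subsection{The network and its relaxation}

We build a digraph with layers $0,\dots,\Lambda$, where $\Lambda=O(NT)$. Every arc goes from one layer to the next, and the arcs between two consecutive layers form a \emph{step}. Each layer except layer $0$ contains one node for each plant. Period $t$ contributes the following steps.
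\begin{enumerate}
\item One \emph{production step}. If $t>1$, it has an arc from each plant to itself with unit costs $h^{ip}_{t-1}$ and no fixed cost. For each $(i,p)$, it also has a \emph{production arc} into plant $p$ with fixed cost $f^{ip}_t$ and unit cost $c^{ip}_t$. The tail of this arc is a new node with no other incident arc, called a \emph{source} of item $i$.
\item $NP-1$ rounds of \emph{transfer steps}, with one step per round for each ordered pair $p\ne l$. This step has a \emph{transfer arc} from $p$ to $l$ with fixed cost $F^{pl}_t$ and unit costs $r^{ipl}_t$. It also has a cost-free arc from each plant to itself.
\end{enumerate}
Write $F_e$ for the fixed cost of arc $e$. Each positive demand $d^{ip}_t$ defines a commodity $k$, whose sink is plant $p$ in the last layer of period $t$. Its arc lengths $\ell^k_e$ are the unit costs of item $i$ multiplied by $d^{ip}_t$.

Solve the linear program that minimizes $\sum_eF_ez_e+\sum_{k,e}\ell^k_eg^k_e$, where $g^k$ is a unit flow from the sources of its item to its sink and $0\le g^k_e\le z_e$. Let $Z$ be its value. Opening all copies of the transfers of an optimal plan shows that $Z$ is at most $NP-1$ times the optimum. Conversely, a set of arcs with a source--sink path for each commodity gives a plan whose cost is at most the fixed cost of the set plus the lengths of the paths. If $Z=0$, the supports of the flows give a plan of cost zero, so assume $Z>0$.

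A \emph{bundle} $\cP$ is a probability distribution on directed paths with at least one arc. Given nonnegative arc lengths, $\ell(\cP)$ denotes its expected length. We say that:
\begin{itemize}
\item $\cP$ is \emph{dominated by $z$} if it uses each arc $e$ with probability at most $z_e$;
\item $\cP$ has \emph{width at most $\omega$} if, in each layer, at most $\omega$ nodes are interior nodes of its paths;
\item $\cP$ is \emph{rooted} if all its paths have the same first node, or all have the same last node;
\item an arc set \emph{$\beta$-connects} $\cP$ if it contains a path of length at most $\beta\ell(\cP)$ from the first node of some path of $\cP$ to the last node of some, possibly different, path of $\cP$.
\end{itemize}
A path decomposition of $g^k$ gives a rooted bundle $\cP^k$ with polynomially many paths. It is dominated by $z$ and has width at most $NP$.

\subsection{Reducing the width}

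\begin{lemma}\label{lem:spine}
Let $\cP$ be a rooted bundle of width at most $\omega\ge1$, dominated by $z$. One can construct at most $\Lambda$ bundles of width at most $\omega-1$, called \emph{pieces}, with these properties.
\begin{enumerate}
\item One piece, the \emph{entry piece}, is dominated by $2z$. The others are rooted and dominated by $2\omega z$.
\item An arc set that $\beta$-connects every piece also $2\omega\beta$-connects $\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reversing all arcs if necessary, assume that the paths end at a common node $q_b$ in layer $b$. Let $a<b$ be a median of the starting layer. Thus a path starts in a layer $\le a$ with probability at least $1/2$, and in a layer $\ge a$ with probability at least $1/2$.

For $a<\lambda<b$, let $q_\lambda$ be the node of layer $\lambda$ most likely to be an interior node of the path, with ties broken by plant number. It is interior with probability at least $1/(2\omega)$. Call $q_{a+1},\dots,q_b$ the \emph{spine}. It need not be a path.

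To obtain the entry piece $\cP_a$, condition on starting in a layer $\ge a$, and stop the path at the first spine node after its start. To obtain $\cP_\lambda$ for $a<\lambda<b$, condition on $q_\lambda$ being interior, and keep the subpath from $q_\lambda$ to the next spine node. The bounds on the conditioning probabilities give the first property. Interior nodes of pieces are interior nodes of $\cP$, lie strictly between layers $a$ and $b$, and avoid the spine. So the pieces have width at most $\omega-1$.

The subpaths that one path of $\cP$ contributes to different pieces are arc-disjoint. Hence $\sum_{\lambda=a}^{b-1}\ell(\cP_\lambda)\le2\omega\ell(\cP)$. If all pieces are $\beta$-connected, follow the connection of $\cP_a$ to a spine node, then the connection of that node's piece to a later spine node, and so on until $q_b$. No piece is used twice, which gives the second property.
\end{proof}

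\subsection{Rounding}

Put $L=\lceil\log_2(8\Lambda)\rceil$. For a layer $0<\kappa<\Lambda$, let $2^\nu$ be the largest power of two dividing $\kappa$. The \emph{block} of $\kappa$ consists of the arcs between layers $\kappa-2^\nu$ and $\kappa+2^\nu$. Blocks with the same $\nu$ are disjoint, so each arc lies in at most $L$ blocks. Let $z^\kappa$ equal $z$ on the block of $\kappa$ and zero elsewhere.

The \emph{centre} of a path with at least two arcs is the unique interior layer $\kappa$ divisible by the highest power of two. The layers $\kappa\pm2^\nu$ are multiples of $2^{\nu+1}$ and so are not interior. The path therefore lies in the block of its centre.

For any vector $z\ge0$, we define random arc sets $A_\omega(z)$ and $B_\omega(z)$ from independent biased coins. Different copies always use different coins.
\begin{itemize}
\item $A_0(z)$ and $B_0(z)$ pick each arc $e$ with probability $\min\{1,2z_e\}$.
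\item For $\omega\ge1$, $B_\omega(z)$ is the union of two copies of $A_{\omega-1}(2z)$ and $L$ copies of $B_{\omega-1}(2\omega z)$.
\item For $\omega\ge1$, $A_\omega(z)$ starts with a copy of $A_0(2z)$. It then makes $32$ \emph{trials} for each pair $(\kappa,j)$ with $0<\kappa<\Lambda$ and $0\le j\le L$. A trial tosses a coin $\xi$ with $\Pr[\xi=1]=2^{-j}$ and, if $\xi=1$, adds two copies of $B_\omega(\omega2^jz^\kappa)$.
\end{itemize}
For fixed $\omega$ there are polynomially many coins. The sets do not depend on the arc lengths, which is why they can serve all items at once.

Counting multiplicities, $A_\omega(z)$ and $B_\omega(z)$ pick an arc $e$ at most $a_\omega z_e$ and $b_\omega z_e$ times in expectation, where
\[
a_0=b_0=2,\qquad b_\omega=4a_{\omega-1}+2\omega Lb_{\omega-1},\qquad a_\omega=4+64\omega L(L+1)b_\omega .
\]
By induction, $b_\omega=O(L^{2\omega-1})$ and $a_\omega=O(L^{2\omega+1})$ for $\omega\ge1$.

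We bound failure probabilities in a form suited to derandomization by pessimistic estimators~\cite{Rag}. A \emph{$\beta$-estimator} for a random arc set and a bundle is a multilinear polynomial $\Phi$ in the coins such that:
\begin{itemize}
\item $\Phi$ takes nonnegative integer values and $\Ex\Phi\le1/2$;
\item whenever $\Phi=0$, the set $\beta$-connects the bundle.
\end{itemize}
Put $\beta_0=2$ and $\beta_\omega=4\omega\beta_{\omega-1}$.

\begin{lemma}\label{lem:round}
Let $\cP$ have width at most $\omega$ and be dominated by $z$. Then $A_\omega(z)$ has a $\beta_\omega$-estimator for $\cP$. If $\cP$ is rooted, so does $B_\omega(z)$. For fixed $\omega$, formulas for these estimators can be built in polynomial time.
\end{lemma}

\begin{proof}
Call a path \emph{short} if its length is at most $2\ell(\cP)$. By Markov's inequality, short paths have probability at least $1/2$.

If $\omega=0$, all paths are single arcs, and the set $S$ of short ones satisfies $\sum_{e\in S}z_e\ge1/2$. Take $\Phi=\prod_{e\in S}(1-\xi_e)$, where $\xi_e$ is the coin of $e$. Then $\Ex\Phi\le\exp(-1)$.

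Let $\omega\ge1$, and first let $\cP$ be rooted. Apply Lemma~\ref{lem:spine} and the induction hypothesis. For the entry piece, multiply its estimators in the two copies of $A_{\omega-1}(2z)$. For each other piece, multiply its estimators in the $L$ copies of $B_{\omega-1}(2\omega z)$. Let $\Phi$ be the sum of these products. Then $\Ex\Phi\le1/4+\Lambda2^{-L}\le1/2$, and $\Phi=0$ implies that all pieces are $\beta_{\omega-1}$-connected. So $\Phi$ is even a $(\beta_\omega/2)$-estimator for $B_\omega(z)$.

Now let $\cP$ be arbitrary. If short single-arc paths have probability at least $1/4$, use the base-case formula in the copy of $A_0(2z)$.

Otherwise, let $\pi_\kappa$ be the probability that the path is short and has centre $\kappa$. Then $\sum_\kappa\pi_\kappa\ge1/4$. Discard the centres with $\pi_\kappa<1/(8\Lambda)$. For each remaining centre, choose $j_\kappa\in\{0,\dots,L\}$ with $2^{-j_\kappa}\le\pi_\kappa<2^{1-j_\kappa}$. It follows that $\sum_\kappa2^{-j_\kappa}\ge1/16$.

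For each remaining $\kappa$, there is a node $u$ in layer $\kappa$ such that the path is short, has centre $\kappa$ and visits $u$ with probability at least $2^{-j_\kappa}/\omega$. Condition on this event and cut the path at $u$. This gives a left and a right rooted bundle, each of width at most $\omega$ and dominated by $\omega2^{j_\kappa}z^\kappa$. Their expected lengths sum to at most $2\ell(\cP)$. If both are $(\beta_\omega/2)$-connected, then joining the connections at $u$ shows that $\cP$ is $\beta_\omega$-connected.

Consider a trial for $(\kappa,j_\kappa)$, with coin $\xi$. The rooted case supplies $(\beta_\omega/2)$-estimators $\Phi^-_1,\Phi^-_2$ for the left bundle and $\Phi^+_1,\Phi^+_2$ for the right bundle in the trial's two copies of $B_\omega$. The polynomial
\[
1-\xi+\xi\,(\Phi^-_1\Phi^-_2+\Phi^+_1\Phi^+_2)
\]
vanishes only if both bundles are so connected, and its expectation is at most $1-2^{-j_\kappa}/2$. Let $\Phi$ be the product of these polynomials over the $32$ trials of all remaining centres. Then $\Ex\Phi\le\exp(-16\sum_\kappa2^{-j_\kappa})\le\exp(-1)$.

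Every product above has factors in disjoint sets of coins, so the formulas are multilinear. The recursion has depth $O(\omega)$ and polynomial branching.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Take the union of $\rho=\lceil\log_2(4n)\rceil$ copies of $B_{NP}(z)$, where $z$ comes from the linear program. For each commodity $k$, let $\Psi_k$ be the product of the estimators of $\cP^k$ in these copies. Let $N_e$ count how often arc $e$ is picked; it is a polynomial-size sum of products of distinct coins. There are at most $n$ commodities, so
\[
\Psi=\sum_k\Psi_k+\frac{\sum_eF_eN_e}{4\rho\, b_{NP}Z}
\]
has expectation at most $1/2$.

Since $\Psi$ is multilinear, its conditional expectations are obtained by substituting probabilities for the unfixed coins. We can thus fix the coins one at a time without increasing the expectation, and finish with $\Psi\le1/2$. Every $\Psi_k$ is then zero, so every commodity has a path of length at most $\beta_{NP}\ell(\cP^k)$. The fixed cost is at most $2\rho\,b_{NP}Z$. The total cost is at most $(\beta_{NP}+2\rho\,b_{NP})Z=O(\log^{2NP}n)\,Z$.
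\end{proof}

\section{A tight approximation for the two-plant problem}\label{sec:two}

This section matches the lower bound for two plants. We first arrange that setups can be chosen after the transfers. Choosing the transfers then becomes a weighted hitting set problem.

We use the following theorem of Chv\'atal~\cite{Chv}. On a weighted hitting set instance with $q\ge1$ sets, the greedy algorithm costs at most $1+\ln q$ times the cost of any fractional solution.

\begin{Th}\label{th:two}
MIUMPLS with two plants has a deterministic polynomial-time $O(\log n)$-approximation algorithm.
\end{Th}

\begin{proof}
Take $z$, $Z>0$ and the bundles $\cP^k$ from Section~\ref{sec:alg}. The \emph{mass} of an arc set is the sum of its $z$-values.

\emph{Step 1: checkpoints.} Open every production arc with fixed cost at most $Z/n$. This costs at most $Z$. Put $J=\lceil\log_2(4n)\rceil$. For $1\le j\le J$, let class $(i,j)$ consist of the production arcs of item $i$ with fixed cost in $(2^{j-1}Z/n,\,2^jZ/n]$. The production arcs that are neither open nor in a class cost more than $4Z$ each, so their total mass is at most $1/4$.

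For each class, scan the periods in order. Make period $t$ a \emph{checkpoint} of the class if its arcs after the previous checkpoint (or from the start), up to and including period $t$, have mass at least $1/(4J)$.

Consider a commodity $k$ of item $i$ with demand in period $t$. Call a production arc of item $i$ in period $u\le t$ \emph{usable} if it is already open or its class has a checkpoint in $[u,t]$. In each class, the unusable arcs in periods up to $t$ have mass less than $1/(4J)$. Hence $\cP^k$ begins with a usable arc with probability at least $1/2$. Condition on this event to obtain $\widehat\cP^k$. This bundle is dominated by $2z$ and has expected length at most $2\ell(\cP^k)$.

\emph{Step 2: transfers.} During this step, treat all arcs other than transfer arcs as available. Open every transfer arc with $z_e\ge1/16$, at cost at most $16Z$. Apply the construction of Lemma~\ref{lem:spine} to each $\widehat\cP^k$, with $\omega=2$ and with the sink as root.

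We claim that, on a path of a piece, only the first and last arcs can be transfer arcs. Otherwise some transfer arc, from plant $p$ in layer $\lambda$ to plant $l$ in layer $\lambda+1$, has both ends interior to a piece. Both ends are then off the spine, so $q_\lambda$ is at plant $l$ and $q_{\lambda+1}$ is at plant $p$. But no path starts in a transfer step, and this step moves probability only from $p$ to $l$. If $l$ is selected in layer $\lambda$, it is therefore selected in layer $\lambda+1$, a contradiction.

In the entry piece, which is dominated by $4z$, the first arc is a production arc. Every other piece is dominated by $8z$ and starts at a node with at most two outgoing arcs. One of these arcs has probability at least $1/2$, so it has $z_e\ge1/16$ and is available. Condition that piece on starting with this arc, which at most doubles its expected length.

Each piece is now dominated by $16z$, and each of its paths is available except possibly for the last arc. Let $S$ be the set of last arcs of those paths whose length is at most twice the expected length. By Markov's inequality, $S$ has mass at least $1/32$. If $S$ contains an available arc, the original piece is $4$-connected.

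The remaining sets $S$ consist of transfer arcs. There are at most $n\Lambda$ of them, and $32z$ is a fractional hitting set. Open a greedy hitting set, at cost at most $32(1+\ln(n\Lambda))Z$. All original pieces are now $4$-connected. By Lemma~\ref{lem:spine}, each commodity has a path that begins with a usable production arc, uses only open transfers, and has length at most $16\ell(\widehat\cP^k)\le32\ell(\cP^k)$.

\emph{Step 3: setups.} For each checkpoint $t'$ of each class $(i,j)$ and each plant $p$, consider the routes for item $i$ that begin with an arc of that class, use only open transfers, and end at $p$ in the last layer of period $t'$. If there is such a route, open the production arc of a shortest one.

This costs at most $2^{j+1}Z/n$ per checkpoint. The arcs whose mass created the checkpoint contribute at least $2^{j-1}Z/(4Jn)$ to $Z$, and no arc is counted twice. So the total cost of this step is at most $16JZ$.

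Take a path from Step 2 whose production arc was not opened in Step 1. As this arc is usable, the path visits the last layer of a checkpoint of its class. Replace the part of the path up to that layer by the shortest route just selected for the same node. The resulting path is open and no longer than before. The total cost of the plan is $O(\log n)\,Z$.
\end{proof}

The two-echelon problem of~\cite{CKM} is the special case in which one plant produces and ships to the other. The algorithm applies to it once the forbidden arcs are omitted, and the hard instances with $D=1$ have this form. We therefore obtain the following.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio is $\Theta(\log n)$ for the two-plant problem and for two-echelon multi-item lot-sizing with joint setup costs on transportation. With three plants it is $\Omega(\log^2n)$.
\end{corollary}

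\section{NP-hardness of the single-item two-plant problem}\label{sec:one}

This section shows that one item suffices for NP-hardness with two plants. The reduction is from the NP-complete partition problem~\cite{Karp}: given positive integers $a_1,\dots,a_k$ with sum $2A$, decide whether some of them sum to $A$. Expressing partition through a quadratic cost is familiar from half-product minimization~\cite{BB}.

\begin{Th}\label{th:one}
MIUMPLS is NP-hard with one item, two plants and zero setup costs.
\end{Th}

\begin{proof}
Put $C=5A$, $G=10A^2$ and $Q=(10k+8)A$. There are $2k$ periods, and $p_1,\dots,p_{k+1}$ alternate between the two plants. Production is free at $p_1$ in period $1$ and costs $C$ per unit elsewhere. For $j<k$, storage at $p_j$ from period $2j$ to period $2j+1$ costs $C$ per unit. All other storage is free.

For each $j$, two transfers from $p_j$ to $p_{j+1}$ are distinguished:
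\begin{itemize}
\item the \emph{early} one, in period $2j-1$, has unit cost $2a_j$ and fixed cost $G$;
\item the \emph{late} one, in period $2j$, has unit cost $0$ and fixed cost $G+a_j(2Q+a_j-3A)$.
\end{itemize}
All other transfers have unit cost $C$ and fixed cost $0$. There is a demand $a_j$ at $p_{j+1}$ in period $2j-1$, and a demand $Q$ at $p_{k+1}$ in period $2k$. Set
\[
K=kG+4AQ+3A^2+\sum_ja_j^2 .
\]
Since $\sum_ja_j^2\le4A^2$, we have $K<CQ$.

A route of length less than $C$ starts at $p_1$ in period $1$. It must use one of the two transfers of each index $j$ in order to continue beyond period $2j$. If both transfers of some index are closed, the final demand therefore costs at least $CQ>K$.

If both transfers of index $j$ are open, close the early one. This saves $G$. Routes of length less than $C$ to later demands can use the late transfer instead, and demand $a_j$ can be produced locally at cost $Ca_j\le G$. So, when looking for a plan of cost at most $K$, we may assume that exactly one transfer of each index is open.

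Let $\chi_j=1$ if the early transfer is open and $\chi_j=0$ otherwise, and put $S=\sum_ja_j\chi_j$. The final demand pays $2S<C$ per unit. Demand $a_j$ pays $2\sum_{j'\le j}a_{j'}\chi_{j'}$ per unit if $\chi_j=1$, and $C$ otherwise. Using $2\sum_{j'\le j}a_{j'}a_j\chi_{j'}\chi_j=S^2+\sum_ja_j^2\chi_j$, where the first sum runs over all pairs $j'\le j$, the total cost is
\[
kG+\sum_j(1-\chi_j)a_j(2Q+a_j-3A)+2QS+S^2+\sum_ja_j^2\chi_j+5A(2A-S)=K+(S-A)^2 .
\]
A plan of cost at most $K$ thus exists exactly when the partition instance has a solution.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Unless $\mathrm{P}=\mathrm{NP}$, the approximability of uncapacitated lot-sizing with fixed transfer costs is $\Theta(\log n)$ for two plants and $(\log n)^{\Theta(NP)}$ for any fixed number $NP\ge2$ of plants. Exact optimization is NP-hard already for two plants and one item. For $NP\ge3$, we have located the exponent between $\lceil NP/2\rceil$ and $2NP$, and its exact value remains open. Our reductions use time-varying costs and do not address the stationary case.

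\end{document}
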